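\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathbf{K}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title[Locating Pareto critical points in Hilbert spaces]{Sharp Thresholds for Locating Pareto Critical Points of Polynomial Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether any algorithm can find a Pareto critical point of a solvable nonconvex multiobjective problem in a separable infinite-dimensional Hilbert space. We admit every method whose output is a Borel function of the data and a random seed. This allows exact derivatives, exact strongly convex proximal steps, and iterated weak limits. For two quadratic objectives on the unit ball, we prove that no such method has a smaller worst-case expected distance to the Pareto critical set than the constant guess $0$, even when that set is a single Pareto optimal point. The same holds for one cubic objective on the ball, and for one coercive quartic objective on the whole space the worst-case distance is infinite. Matching positive results determine the degrees and numbers of objectives for which critical points can be found, on the ball and, for objectives bounded below, on the whole space. In particular, the assertion of Bento et al.\ \cite{BCLMS} that weak cluster points of the proximal point algorithm are Pareto critical for all locally Lipschitz problems is false, and it fails for every Borel algorithm that generates bounded sequences.
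\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In a multiobjective problem several functions $f_1,\dots,f_m$ are minimized over a common set $\Omega$. Without convexity, the usual goal of an algorithm is a \emph{Pareto critical point} of $F=(f_1,\dots,f_m)$. A basic algorithm for this purpose is the vectorial \emph{proximal point algorithm} (PPA) of Bonnel, Iusem and Svaiter \cite{BIS}. It takes as $x^{k+1}$ a weak Pareto solution of
\begin{equation}\label{ppa}
\mathrm{min}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\;:\;x\in\Omega,\ F(x)\preceq F(x^k)\Big\},
\end{equation}
where $\lambda_k>0$ and $\varepsilon^k$ is a unit vector with positive entries. For convex problems in a Hilbert space, the iterates converge weakly to a weak Pareto solution under a \emph{completeness} assumption, which for $m=1$ says that the minimum is attained \cite{BIS}. Bento et al.\ \cite{Bento2018} removed convexity in finite dimensions and showed that cluster points are Pareto critical when $F$ is locally Lipschitz. Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{BCLMS} proposed to combine the two settings. Their Theorem~5 asserts that, for locally Lipschitz $F$ on a Hilbert space, every weak cluster point of the PPA is Pareto critical in terms of limiting subgradients.

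The proof in \cite{BCLMS} passes to the limit in the subdifferential along a weakly convergent sequence of base points, whereas the closed-graph theorem behind this step \cite[Theorem~3.60]{Morduk} needs norm convergence. One may hope to reach the same conclusion by other means, such as averaging, anchoring, restarts, randomization or global search. This leads to a question about the problem itself: if a nonconvex problem in a Hilbert space has a solution, can \emph{any} algorithm find a Pareto critical point?

The aim of this paper is to answer this question for $m$ continuous polynomial objectives of degree at most $d$ on a separable infinite-dimensional Hilbert space $\HH$, when $\Omega$ is the closed unit ball $B$ or the whole space. A \emph{method} is any Borel function of the data and a random seed. There is no limit on its cost, and its output may be the limit, or a weak cluster point, of an infinite process. Its \emph{error} is the expected distance from the output to the Pareto critical set. Theorem~\ref{classification} gives the least possible worst-case error:

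\medskip
\begin{center}
\begin{tabular}{clll}
$\Omega$ & assumption on $F$ & error $0$ if & otherwise\\
\hline
$B$ & has a Pareto solution & $d=1$ or $(d,m)=(2,1)$ & $1$\\
$B$ & complete & $d\le2$ & $1$\\
$\HH$ & complete, bounded below & $d\le3$ & $\infty$
\end{tabular}
\end{center}
\medskip

\noindent Here completeness is required on $\Omega$ and for every starting point. On the ball, error $1$ is achieved by ignoring the data and answering $0$. Thus either an exact critical point can be found, or nothing improves on the trivial guess in the worst case. One quadratic objective falls under the first alternative, and two quadratic objectives fall under the second. Completeness restores solvability for any number of quadratic objectives, but not for a single cubic one. The lower bounds hold even for problems with exactly one Pareto critical point (Theorem~\ref{main}). They concern the distance to critical points and do not prevent finding points with a small optimality residual. For iterative algorithms, we show that the conclusion of \cite[Theorem~5]{BCLMS} fails for the PPA and for every Borel substitute with bounded iterates (Theorem~\ref{iterative} and Corollary~\ref{cor}).

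Earlier lower bounds for critical points concern the \emph{cost} of a computation. Carmon et al.\ \cite{CDHS} bound the number of oracle calls needed to make the gradient small, and Hinder and Jiang \cite{HJ} obtain asymptotic bounds of this kind in Hilbert spaces. Kornowski and Shamir \cite{KS} show that getting near approximately stationary points of nonsmooth functions is hard. Ahmadi and Hall \cite{AH} prove complexity-theoretic hardness of approximating critical points in finite dimensions. Closer to our model is the work on the number of limits needed to solve a problem; see Hansen \cite{Hansen}. In particular, Neumann \cite{Neumann} shows that finding a fixed point of a nonexpansive self-map of $B$ is exactly as hard as taking one limit. For the problems constructed here, no fixed countable number of nested limits suffices.

Several of our tools are classical. That implicit functions may have no Borel branch goes back to Novikov \cite{Novikov}, and Lemma~\ref{diagonal} adapts the standard diagonal argument for the Borel hierarchy; see \cite{Kechris} and, for a computational version, \cite{BBP}. Expansions of positive functions in Poisson kernels were studied in \cite{BW,HL}, and Lemma~\ref{coding} is a version with a parameter. The convex reformulation in Proposition~\ref{trs} is known for the finite-dimensional trust-region problem \cite{FJ}. The new step is to realize the set-theoretic obstruction by polynomials of the least possible degree that have no critical points other than their solutions.

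Section~\ref{sec2} fixes the terminology and recalls the facts from descriptive set theory that we use. Section~\ref{sec3} constructs three families of problems and computes their critical sets. Section~\ref{sec4} contains the lower bounds, their consequences for the PPA, and the matching positive results.

\section{Multiobjective optimization and Borel methods}\label{sec2}

Throughout, $\HH$ is a separable infinite-dimensional real Hilbert space, $B$ is its closed unit ball, and $\Omega\in\{B,\HH\}$. A \emph{weak cluster point} of a sequence is the weak limit of a subsequence. In $\mathbb{R}^m$ the symbols $\preceq$ and $\prec$ denote componentwise weak and strict inequality. For $d,m\ge1$, let $\PP_{d,m}$ be the set of continuous polynomial maps $F=(f_1,\dots,f_m):\HH\to\mathbb{R}^m$ of degree at most $d$. A point $x\in\Omega$ is a \emph{Pareto solution} if $x'\in\Omega$ and $F(x')\preceq F(x)$ imply $F(x')=F(x)$.

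\begin{definition}\label{critical}
A point $x\in\Omega$ is \emph{Pareto critical}, written $x\in\Crit F$, if there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and $\mu\ge0$ such that
\[
\sum_{i=1}^m\alpha_i\nabla f_i(x)+2\mu x=0,
\]
where $\mu=0$ unless $\Omega=B$ and $\|x\|=1$.
\end{definition}

Pareto solutions and minimizers of a single $f_i$ are Pareto critical. Since the data are smooth, the choice of subdifferential plays no role. Definition~\ref{critical} is the multiplier condition that the proof of \cite[Theorem~5]{BCLMS} aims at. The condition stated in \cite[Definition~1]{BCLMS} is stronger, as it asks that some $\alpha_i$ equal $1$. A point that is not critical in our sense is therefore not critical in that sense either.

\begin{definition}\label{complete}
The map $F$ is \emph{complete} on $\Omega$ if, for every sequence $\{a^k\}\subset\Omega$ with $F(a^{k+1})\preceq F(a^k)$ for all $k$, some $a\in\Omega$ satisfies $F(a)\preceq F(a^k)$ for all $k$.
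\end{definition}

This is the assumption of \cite{BIS,BCLMS}, imposed on the feasible set and for every starting point. It implies that a Pareto solution exists. Indeed, let $a^{k+1}$ minimize $\sum_i\arctan f_i$ up to $2^{-k}$ over $\{x\in\Omega:F(x)\preceq F(a^k)\}$; then the point $a$ of the definition is a Pareto solution.

We equip $\PP_{d,m}$ with the $\sigma$-algebra generated by the evaluations $F\mapsto F(x)$. The polynomials bounded by a given constant on $B$ form a compact metrizable space under pointwise convergence, so $\PP_{d,m}$ is a standard Borel space. Values and derivatives are jointly Borel in $(F,x)$. Recall also that the weak and norm topologies of $\HH$ have the same Borel sets, and that closed balls are compact and metrizable in the weak topology.

\begin{definition}\label{method}
A \emph{Borel method} is a Borel map $S:\PP_{d,m}\times[0,1]\to\HH$. Its second argument is a uniformly distributed seed. For a class $\mathcal C\subset\PP_{d,m}$ of problems on $\Omega$, put
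\[
\err(\mathcal C):=\inf_S\ \sup_{F\in\mathcal C}\ \int_0^1\dist\big(S(F,\omega),\Crit F\big)\,d\omega,
\]
where the infimum is taken over all Borel methods.
\end{definition}

A measurable map defined only on $\mathcal C\times[0,1]$ extends to a Borel method \cite[Theorem~12.2]{Kechris}, so it is no restriction to require that $S$ be defined everywhere.

Let $\KK=\{0,1\}^{\mathbb N}$ be the Cantor space. We write $\Sigma^0_\xi$, for countable ordinals $\xi\ge1$, for the additive classes of the Borel hierarchy. They increase with $\xi$, are stable under countable unions and continuous preimages, and exhaust the Borel sets. The sections of a set $P\subset Y\times Z$ are $P_y=\{z:(y,z)\in P\}$.

\begin{proposition}\label{dst}
{\rm(i)} Let $Y$ be standard Borel, let $Z$ be compact and metrizable, and let $P\subset Y\times Z$ be a Borel set with compact sections. Then $Y_0=\{y:P_y\ne\emptyset\}$ is Borel, and there are Borel maps $p_n:Y_0\to Z$ such that $\{p_n(y):n\ge1\}$ is a dense subset of $P_y$ for every $y\in Y_0$.

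{\rm(ii)} Every Borel subset of $\KK$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.

{\rm(iii)} For every separable metrizable space $Z$ and every countable $\xi\ge1$, there is a Borel set $U\subset\KK\times Z$ whose sections $U_\tau$ include all the $\Sigma^0_\xi$ subsets of $Z$.
\end{proposition}
\begin{proof}
See \cite[Theorems~28.8 and 12.13]{Kechris} for (i), \cite[Theorem~13.7]{Kechris} for (ii), and \cite[Theorem~22.3]{Kechris} for (iii).
\end{proof}

\begin{lemma}\label{cluster}
Let $Y$ be standard Borel, and let $x^k:Y\to\HH$ be Borel maps. There is a Borel map $S:Y\to\HH$ such that $S(y)$ is a weak cluster point of $\{x^k(y)\}$ whenever this sequence has one.
\end{lemma}
\begin{proof}
The sequence has a weak cluster point exactly when some ball $nB$ contains infinitely many of its terms. Work on the Borel set where $n$ is the least such positive integer. Consider the pairs $(y,z)$, $z\in nB$, such that every weak neighborhood of $z$ in $nB$ contains $x^k(y)$ for infinitely many $k$. They form a Borel set with nonempty weakly compact sections, and Proposition~\ref{dst}(i) applies. Where no such $n$ exists, put $S=0$.
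\end{proof}

\begin{remark}\label{scope}
Borel maps are stable under composition, countable case distinctions, and pointwise weak or strong limits. By Proposition~\ref{dst}(i), applied on the balls $nB$, the minimizer over $\Omega$ of a continuous strongly convex function with Borel parameters is Borel in those parameters. Hence Definition~\ref{method} covers algorithms with Borel rules that use exact values, derivatives, projections and strongly convex proximal steps. It also covers those that pass to a weak limit or cluster point and start again, to any fixed countable depth.
\end{remark}

\section{Three families of problems}\label{sec3}

Each problem below has a curve of candidate solutions $z(t)\in B$, and its critical points are the candidates of norm exactly $1$. The curve is weakly continuous, so $\|z(t)\|$ need only be lower semicontinuous. We first show that the set where it equals $1$ can be prescribed freely.

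\subsection{Sums of Poisson kernels}

Fix $\eta\in(0,1/2]$. Let $D=\{\zeta\in\mathbb C:|\zeta|<4\}$ carry its normalized area measure. We work in one of two settings.
\begin{itemize}
\item[(S)] $\Gamma$ is the segment $[0,1]$, the sequence $\{\zeta_n\}$ is a dense subset of $\{\zeta\in D:\im\zeta>0\}$, and $\phi_0(t)=\eta^2\int_D(\im\zeta)^2|t-\zeta|^{-2}$.
\item[(C)] $\Gamma$ is the unit circle, the sequence $\{\zeta_n\}$ is a dense subset of $\{\zeta\in D:|\zeta|>1\}$, and $\phi_0(t)=\eta^2$.
\end{itemize}
In both settings $\phi_0$ is continuous on $\Gamma$ and $0<\phi_0\le1/4$. For $w\in\ell^1$ with $w\ge0$, define
\[
\phi_w(t):=\phi_0(t)+\sum_n\frac{w_n}{|t-\zeta_n|^2},\qquad T_w:=\{t\in\Gamma:\phi_w(t)=1\}.
\]
Our parameter space is the closed subset
\[
W:=\{w\in\ell^1:\ w\ge0,\ \|w\|_1\le\eta^2,\ \phi_w\le1\text{ on }\Gamma\}
\]
of $\ell^1$.

\begin{lemma}\label{coding}
For every $G_\delta$ set $G\subset\KK\times\Gamma$ there is a continuous map $w:\KK\to W$ such that $T_{w(\tau)}=G_\tau$ for all $\tau\in\KK$.
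\end{lemma}
\begin{proof}
We first check that, for every continuous $u>0$ on $\Gamma$ and every $\epsilon>0$, there is a finitely supported $v\ge0$ with
\begin{equation}\label{approx}
\|v\|_1<\epsilon,\qquad\max_{t\in\Gamma}\Big|u(t)-\sum_n\frac{v_n}{|t-\zeta_n|^2}\Big|<\epsilon.
\end{equation}
In setting (S), extend $u$ to a continuous nonnegative function on $\mathbb R$ supported in $[-1,2]$. In the respective settings, the Poisson integrals
\[
\frac{\sigma}{\pi}\int_{-1}^2\frac{u(s)\,ds}{|t-(s+i\sigma)|^2},\qquad
\frac{R^2-1}{2\pi}\int_0^{2\pi}\frac{u(e^{is})\,ds}{|t-Re^{is}|^2}
\]
converge to $u$ uniformly on $\Gamma$ as $\sigma\downarrow0$ and $R\downarrow1$. Each is an integral of the kernels $|t-\zeta|^{-2}$ against a positive measure whose total mass tends to zero. Passing to Riemann sums and moving the finitely many poles to nearby points $\zeta_n$ gives \eqref{approx}.

Write $G=\bigcap_{l\ge1}U_l$ with $U_l$ open, and put $\psi=\frac12+\sum_{l\ge1}2^{-l-1}\mathbf 1_{U_l}$. This function is lower semicontinuous, takes values in $[1/2,1]$, and equals $1$ exactly on $G$. It is therefore the pointwise limit of continuous functions $1/4<g_1<g_2<\cdots$ on $\KK\times\Gamma$.

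Starting from $w^0=0$, we construct locally constant maps $w^j:\KK\to\ell^1$ with finitely supported values such that
\[
w^j\ge w^{j-1},\qquad\|w^j-w^{j-1}\|_1\le2^{-j}\eta^2,\qquad g_j(\tau,t)<\phi_{w^j(\tau)}(t)<g_{j+1}(\tau,t).
\]
Suppose that $w^{j-1}$ is given, so that $\phi_{w^{j-1}(\tau)}<g_j(\tau,\cdot)$. For fixed $\tau$, apply \eqref{approx} to $u=\frac12(g_j+g_{j+1})(\tau,\cdot)-\phi_{w^{j-1}(\tau)}$. For small $\epsilon$, the vector $w^{j-1}(\tau)+v$ has the required properties at $\tau$. Since $\Gamma$ is compact, it has them on a neighborhood of $\tau$. A finite partition of $\KK$ into clopen sets subordinate to these neighborhoods defines $w^j$.

The maps $w^j$ converge uniformly to a continuous map $w$. By monotone convergence, $\phi_{w(\tau)}=\psi(\tau,\cdot)$. Hence $w(\tau)\in W$ and $T_{w(\tau)}=G_\tau$.
\end{proof}

The next lemma will allow us to choose the position of the solution in terms of the answer that a method gives on that same problem.

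\begin{lemma}\label{diagonal}
Let $\Gamma_1,\dots,\Gamma_M$ be nondegenerate closed subarcs of $\Gamma$, and let $\iota:W\to\{1,\dots,M\}$ be Borel. Then there is $w\in W$ such that $T_w$ consists of one point and this point belongs to $\Gamma_{\iota(w)}$.
\end{lemma}
\begin{proof}
Choose $\xi$ such that all the sets $\iota^{-1}(j)$ are $\Sigma^0_\xi$. Let $U$ be given by Proposition~\ref{dst}(iii) for $Z=\KK\times\{1,\dots,M\}$. For $\tau\in\KK$, let $\beta(\tau)$ be the least $j$ with $(\tau,j)\in U_\tau$, and let $\beta(\tau)=1$ if there is no such $j$. The map $\beta$ is Borel.

The space $\mathbb N^{\mathbb N}$ is homeomorphic to the irrationals of an interval, and hence to a $G_\delta$ subset of $\Gamma_j$. By Proposition~\ref{dst}(ii), there are $G_\delta$ sets $C_j\subset\Gamma_j$ and continuous bijections $\gamma_j:C_j\to\beta^{-1}(j)$. The set $\{(\gamma_j(t),t):t\in C_j\}$ is closed in $\KK\times C_j$, so the union $G$ of these $M$ sets is a $G_\delta$ subset of $\KK\times\Gamma$. Each section $G_\tau$ is a single point of $\Gamma_{\beta(\tau)}$.

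Let $w(\cdot)$ be the map that Lemma~\ref{coding} associates with $G$. Since it is continuous, the graph of $\tau\mapsto\iota(w(\tau))$ is a $\Sigma^0_\xi$ subset of $Z$, and so equals $U_{\tau_0}$ for some $\tau_0$. The definition of $\beta$ gives $\beta(\tau_0)=\iota(w(\tau_0))$. Thus $w(\tau_0)$ has the stated property.
\end{proof}

Let $X=\ell^2(\mathbb C)\oplus L^2(D;\mathbb C)$, regarded as a real Hilbert space. Let $N$ be the bounded operator that multiplies the $n$th coordinate of the first component by $\zeta_n$ and the second component by the variable $\zeta$. The first component will carry the parameter $w$. The second has continuous spectrum and serves to exclude unwanted critical points.

\subsection{Two quadratic objectives}

Consider setting (S). For $w\in W$, put $c=(\sqrt{w_n})_n\oplus\eta\im\zeta$, so that $\|c\|\le5\eta$, and define
\begin{equation}\label{quadratic}
f_1(x):=\|Nx+c\|^2-\|x\|^2,\qquad f_2(x):=\|Nx+c-x\|^2-2\|x\|^2.
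\end{equation}
For $t\in[0,1]$ the operator $t-N$ is injective. Pointwise division gives the unique solution $x_w(t)$ of $(t-N)x=c$, and $\|x_w(t)\|^2=\phi_w(t)\le1$.

\begin{proposition}\label{propq}
The Pareto critical points of $(f_1,f_2)$ on the unit ball of $X$ are the points $x_w(t)$ with $t\in T_w$. All of them are Pareto solutions, and distinct critical points have distinct values of $(f_1,f_2)$.
\end{proposition}
\begin{proof}
Expanding the squares gives
\begin{equation}\label{weighted}
(1-t)f_1(x)+tf_2(x)=\|(t-N)x-c\|^2-(1+t^2)\|x\|^2.
\end{equation}
If $t\in T_w$, then $x_w(t)$ is the unique minimizer of \eqref{weighted} on the ball. Hence it is a Pareto solution, and no other point of the ball has the same objective values.

Conversely, let $x$ be critical, with weights $(1-t,t)$ and multiplier $\mu\ge0$. Put $\nu=\mu-1-t^2\ge-2$. By \eqref{weighted},
\[
\big((t-N)^*(t-N)+\nu\big)x=(t-N)^*c.
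\]
If $\nu<0$, the second component of $x$ has modulus
\[
\frac{\eta\,|t-\zeta|\,|\im\zeta|}{\big||t-\zeta|^2+\nu\big|}\quad\text{for almost every }\zeta\in D.
\]
The circle $|\zeta-t|=\sqrt{-\nu}$ lies in $D$, and this function is not square integrable near any of its nonreal points. Therefore $\nu\ge0$. This forces $\mu>0$ and so $\|x\|=1$.

Now $x$ is obtained from $x_w(t)$ through pointwise multiplication by the factor $|t-\zeta|^2/(|t-\zeta|^2+\nu)$, with $\zeta=\zeta_n$ in the first component. If $\nu>0$, this gives $\|x\|<\|x_w(t)\|\le1$, a contradiction. Hence $\nu=0$, $x=x_w(t)$ and $t\in T_w$.
\end{proof}

\subsection{One cubic or quartic objective}

Consider setting (C). For $w\in W$, put $c=(\sqrt{w_n})_n\oplus0$ and $e=0\oplus\eta$, where the second component of $e$ is a constant function. For $z=(t,x)\in\mathbb C\oplus X$, define
\[
r(t,x):=(t-N)(x-e)-c,\qquad L(z):=\|r(t,x)\|^2+(|t|^2-1)^2,
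\]
and
\begin{equation}\label{scalar}
p_3(z):=L(z)+(1+|t|^2)(2-\|z\|^2),\qquad p_4(z):=L(z)+(\|z\|^2-2)^2.
\end{equation}
The terms of degree four in $p_3$ add up to $|t|^2\|x\|^2+|t|^4-|t|^2\|z\|^2=0$, so $p_3$ is cubic. The polynomial $p_4$ is quartic and coercive.

For $|t|\le1$ the operator $t-N$ is injective, and the unique zero of $r(t,\cdot)$ is
\[
x_w(t):=\Big(\frac{\sqrt{w_n}}{t-\zeta_n}\Big)_n\oplus\eta .
\]
On $\Gamma$ we have $\|x_w(t)\|^2=\phi_w(t)\le1$. The partial sums of the series defining $\phi_w$ are subharmonic near the closed unit disc. The maximum principle therefore shows that $x_w(t)\in X$ and $\|x_w(t)\|\le1$ whenever $|t|\le1$.

\begin{proposition}\label{props}
The critical set of $p_3$ on the ball $\|z\|^2\le2$ and the critical set of $p_4$ on the whole space are both equal to $\{(t,x_w(t)):t\in T_w\}$. All these points are global minimizers on the respective domains.
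\end{proposition}
\begin{proof}
Both functions are nonnegative on their domains and vanish at the listed points. It remains to show that every critical point $z=(t,x)$ is listed. We do this in three steps.

\emph{Step}~1 (\emph{the multiplier is nonnegative}). Put $\nu=\mu-1-|t|^2$ in the cubic case, where $\mu\ge0$ is the multiplier of the constraint, and $\nu=2(\|z\|^2-2)$ in the quartic case. In both cases $\nabla_xL(z)+2\nu x=0$. The second component of this equation reads
\[
(|t-\zeta|^2+\nu)\,x(\zeta)=\eta\,|t-\zeta|^2.
\]
If $\nu<0$, then $\nu\ge-4$ and $|t|\le\sqrt2$. The circle $|\zeta-t|=\sqrt{-\nu}$ then lies in $D$, and the equation has no square integrable solution. So $\nu\ge0$. In the cubic case it follows that $\mu>0$ and $\|z\|^2=2$. In both cases we obtain
\begin{equation}\label{system}
\nabla L(z)+2\nu z=0,\qquad\nu\ge2(\|z\|^2-2)\ge0.
\end{equation}
In particular, $x$ minimizes the convex function $\|r(t,\cdot)\|^2+\nu\|\cdot\|^2$. Write $r=r(t,x)$ and $\delta=|t|^2-1$, and note that $\|x\|^2\ge1-\delta$.

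\emph{Step}~2 (\emph{$|t|\le1$}). Suppose that $\delta>0$. Let $t'=t/|t|$ and $s=|t|-1\le\delta$. The vector $r(t,x_w(t'))=(t-t')(x_w(t')-e)$ has norm at most $s$. Comparing $x$ with $x_w(t')$ therefore yields
\begin{equation}\label{compare}
\|r\|^2+\nu(\|x\|^2-1)\le s^2,
\end{equation}
and hence $\|r\|^2\le\delta^2+\nu\delta$.

If $\|x\|>1$, then $\nu\ge2(\|x\|^2-1)$ by \eqref{system}, and \eqref{compare} gives $\|x\|^2\le1+s=|t|$. So $\|x\|\le|t|$ in any case, and $\|x-e\|\le\frac32|t|$. Testing \eqref{system} with the direction $(t',0)$ gives
\[
(2\delta+\nu)|t|=-\langle r,t'(x-e)\rangle\le\tfrac32|t|\,\|r\|.
\]
Consequently,
\[
4(\delta^2+\nu\delta)\le(2\delta+\nu)^2\le\tfrac94(\delta^2+\nu\delta),
\]
which is impossible for $\delta>0$.

\emph{Step}~3 (\emph{conclusion}). Now $\delta\le0$, so $\|x\|\ge1$. Comparing $x$ with $x_w(t)$ gives $\|r\|^2+\nu\|x\|^2\le\nu$. Hence $r=0$ and $x=x_w(t)$. Finally, $1-\delta\le\|x\|^2\le1$ shows that $|t|=1$ and $t\in T_w$.
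\end{proof}

Identify $X$, or $\mathbb C\oplus X$, isometrically with $\HH$. We have obtained three families $\{F_w:w\in W\}$:
\begin{itemize}
\item[(F2)] $(\Omega,d,m)=(B,2,2)$, with $F_w=(f_1,f_2)$ from \eqref{quadratic};
\item[(F3)] $(\Omega,d,m)=(B,3,1)$, with $F_w(z)=p_3(\sqrt2\,z)$;
\item[(F4)] $(\Omega,d,m)=(\HH,4,1)$, with $F_w(z)=p_4(\sqrt2\,z)$.
\end{itemize}
Put $z_w(t)=x_w(t)$ for (F2), and $z_w(t)=(t,x_w(t))/\sqrt2$ for (F3) and (F4). In each family,
\begin{equation}\label{critset}
\Crit F_w=\{z_w(t):t\in T_w\}=\{z_w(t):t\in\Gamma,\ \|z_w(t)\|=1\},
\end{equation}
and every critical point is a Pareto solution. The vector $c$ depends continuously on $w$, so $w\mapsto F_w$ is Borel. The map $(w,t)\mapsto z_w(t)$ is continuous from $W\times\Gamma$ to $B$ with the weak topology, since its individual coordinates and its $L^2$ component are continuous.

\section{Convergence analysis}\label{sec4}

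\subsection{Unsolvable cases}

We begin with the main lower bound.

\begin{theorem}\label{main}
Let $(\Omega,d,m)$ be one of $(B,2,2)$, $(B,3,1)$ and $(\HH,4,1)$. For every Borel method $S$ and every $\epsilon>0$, there is $F\in\PP_{d,m}$ with exactly one Pareto critical point $x^*$ in $\Omega$ such that $x^*$ is a Pareto solution, $\|x^*\|=1$, and
\[
\int_0^1\|S(F,\omega)-x^*\|\,d\omega>1-\epsilon.
\]
In the last two cases $F$ is complete on $\Omega$, and in the last case it is also nonnegative and coercive.
\end{theorem}
\begin{proof}
Take an integer $M\ge2$ and the corresponding family (F2), (F3) or (F4) with $\eta=M^{-2}$. Let $\Pi$ be the projection onto $B$, and put
\[
u(w):=\int_0^1\Pi\big(S(F_w,\omega)\big)\,d\omega\in B.
\]
This is a Borel function of $w$ by Fubini's theorem. In setting (C), write $u(w)=(u_0,u')\in\mathbb C\oplus X$. In setting (S), put $u_0=0$, $u'=u(w)$ and $e=0$.

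For $j=1,\dots,M$, let $t_j=j/M$ in setting (S) and $t_j=\exp(2\pi ij/M)$ in setting (C). Put $\rho=1/(4M)$ and $\Gamma_j=\{t\in\Gamma:|t-t_j|\le\rho\}$. Let $P_j$ be the spectral projection of $N$ for the disc $|\zeta-t_j|<2\rho$, that is, multiplication by the indicator function of this disc. The discs are disjoint, so $\sum_j\|P_ju'\|^2\le1$. Moreover, $\sum_j\langle u_0,t_j\rangle=0$. Averaging over $j$ shows that some index satisfies
\begin{equation}\label{index}
\langle u_0,t_j\rangle+\|P_ju'\|\le M^{-1/2}.
\end{equation}
Let $\iota(w)$ be the least such index. The map $\iota$ is Borel.

Lemma~\ref{diagonal} provides $w$ with $T_w=\{t\}$ and $t\in\Gamma_j$, where $j=\iota(w)$. By \eqref{critset}, the only critical point of $F=F_w$ is $x^*=z_w(t)$, and it is a Pareto solution of norm $1$. For $m=1$ it is a global minimizer, so $F$ is complete.

The vector $v=x_w(t)-e$ satisfies $\|v\|\le1$ and $(t-N)v=c$. Since $|t-\zeta|\ge\rho$ outside the $j$th disc, we have $\|v-P_jv\|\le\|c\|/\rho\le20/M$. Together with \eqref{index}, this gives
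\[
\langle u_0,t\rangle+\langle u',x_w(t)\rangle\le M^{-1/2}+\rho+\|e\|+\frac{20}{M}\le M^{-1/2}+\frac{21}{M}.
\]
The left-hand side equals $\langle u(w),x^*\rangle$ in setting (S) and $\sqrt2\,\langle u(w),x^*\rangle$ in setting (C). As $\Pi$ is nonexpansive and fixes $x^*$, we conclude that
\[
\int_0^1\|S(F,\omega)-x^*\|\,d\omega\ge\|u(w)-x^*\|\ge1-\langle u(w),x^*\rangle\ge1-M^{-1/2}-\frac{21}{M}.
\]
It remains to take $M$ large.
\end{proof}

For iterative algorithms we obtain failure with probability one. Part (b) applies in particular to all Borel algorithms that keep the descent constraint $F(x^{k+1})\preceq F(x^k)$ of \eqref{ppa}.

\begin{theorem}\label{iterative}
Fix one of the families {\rm(F2)--(F4)}, and let $x^k$, $k\in\mathbb N$, be Borel methods with values in $\Omega$.

{\rm(a)} The family contains a problem $F$ with exactly one Pareto critical point, which is a Pareto solution, such that for almost every $\omega$ the sequence $\{x^k(F,\omega)\}$ either has no weak cluster point or has one that is not Pareto critical.

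{\rm(b)} In the family {\rm(F2)} there is a problem $F$ with exactly one Pareto critical point, which is a Pareto solution, such that for almost every $\omega$ the following holds: if the values $F(x^k(F,\omega))$ converge, then no weak cluster point of $\{x^k(F,\omega)\}$ is Pareto critical.
\end{theorem}
\begin{proof}
\emph{Step}~1 (\emph{a Borel map misses the solution almost surely}). Let $S:W\times[0,1]\to\HH$ be Borel. We claim that, for some $w$ with $T_w$ a singleton, $S(w,\omega)\notin\Crit F_w$ for almost every $\omega$.

Choose disjoint nondegenerate closed arcs $\Gamma_1,\Gamma_2\subset\Gamma$. The set of pairs $(w,z_w(t))$ with $w\in W$ and $t\in\Gamma_2$ is closed in $W\times B$ for the weak topology on $B$. Hence its subset $R$ defined by $\|z\|=1$ is Borel, and $R_w=\{z_w(t):t\in T_w\cap\Gamma_2\}$. Let $\iota(w)=1$ if $\{\omega:S(w,\omega)\in R_w\}$ has positive measure, and $\iota(w)=2$ otherwise. This map is Borel; take $w$ from Lemma~\ref{diagonal}. If $\iota(w)=1$, then $T_w\subset\Gamma_1$ and $R_w=\emptyset$, a contradiction. So $\iota(w)=2$ and $R_w=\Crit F_w$, which proves the claim.

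\emph{Step}~2 (\emph{proof of} (a)). Apply Step~1 to the selection of a weak cluster point of $\{x^k(F_w,\omega)\}$ given by Lemma~\ref{cluster}.

\emph{Step}~3 (\emph{proof of} (b)). Let $P$ be the set of triples $(w,\omega,z)$ such that the values $F_w(x^k(F_w,\omega))$ converge and $z$ is a critical weak cluster point of $\{x^k(F_w,\omega)\}$. This set is Borel; for the condition $z\in\Crit F_w$, argue as in Step~1 with $\Gamma$ in place of $\Gamma_2$. Any such $z$ has norm $1$ and the iterates lie in $B$, so $z$ is a cluster point in norm. Hence $F_w(z)$ is the limit of the values. By Proposition~\ref{propq}, each section $P_{(w,\omega)}$ has at most one point. Let $S(w,\omega)$ be this point if it exists, and $0$ otherwise. Then $S$ is Borel by Proposition~\ref{dst}(i), and Step~1 completes the proof.
\end{proof}

The next statement gives counterexamples satisfying all the assumptions of \cite[Theorem~5]{BCLMS}.

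\begin{corollary}\label{cor}
Let $m=1$, $\Omega=\HH$, $x^0\in\HH$, and $0<a\le\lambda_k\le b$ for all $k$. There is a positive coercive quartic polynomial attaining its minimum for which every subproblem \eqref{ppa} has a unique solution, the iterates are bounded, and one of their weak cluster points is not critical.
\end{corollary}
\begin{proof}
We have $\|r(t,x)\|\le(|t|+4)(\|x\|+1)+1\le\frac12\|z\|^2+5\|z\|+5$. By \eqref{scalar}, the second derivative of $p_4$ in any unit direction is at least
\[
-2\|r(t,x)\|-4+4(\|z\|^2-2)\ge3\|z\|^2-10\|z\|-22\ge-31.
\]
So (F4) lies in the Borel set of those $F\in\PP_{4,1}$ for which $F+31\|\cdot\|^2$ is convex. For such $F$, the proximal subproblems of $1+aF/100$ are strongly convex. Their unconstrained minimizers satisfy the descent constraint and are therefore the unique solutions of \eqref{ppa}. By Remark~\ref{scope}, the iterates are Borel functions of $F$; set them equal to $x^0$ for all other $F$. On (F4) they are bounded by descent and coercivity, and Theorem~\ref{iterative}(a) gives the result.
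\end{proof}

\subsection{Solvable cases}

The positive results on the ball rest on the following description of a single quadratic objective.

\begin{proposition}\label{trs}
There is a Borel map $p:\PP_{2,1}\to B$ with the following properties.

{\rm(a)} If $f$ attains its minimum on $B$, then $p(f)$ is a minimizer.

{\rm(b)} Otherwise $\|p(f)\|<1$, $\nabla f(p(f))=-2\mu\,p(f)$ for some $\mu>0$, and every minimizing sequence of $f$ in $B$ converges weakly to $p(f)$.
\end{proposition}
\begin{proof}
Let $\langle Ax,x\rangle$ be the quadratic part of $f$, and put
\[
\mu:=-\inf_{x\in B}\langle Ax,x\rangle\ge0,\qquad g:=f+\mu(\|\cdot\|^2-1).
\]
Then $\mu$ is Borel in $f$, the function $g$ is convex, and $g\le f$ on $B$.

The infima of $f$ and $g$ on $B$ agree. This is clear if $\mu=0$. If $\mu>0$, fix $x\in B$ and $\epsilon>0$, and take a unit vector $v$ with $\langle Av,v\rangle+\mu<\epsilon$. Choose its sign so that $\langle\nabla g(x),v\rangle\le0$. For some $s\in[0,2]$ we have $\|x+sv\|=1$, and then $f(x+sv)=g(x+sv)\le g(x)+4\epsilon$.

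The set $K$ of minimizers of $g$ on $B$ is nonempty, convex and weakly compact. Proposition~\ref{dst}(i) gives points $q_n$, Borel in $f$, that are weakly dense in $K$. If they all coincide, put $p=q_1$. Otherwise take the least $n$ with $q_n\ne q_1$, and let $p$ be the last point of $B$ on the ray from $q_1$ through $q_n$. The polynomial $g$ is constant on the segment $[q_1,q_n]$ and hence on this ray, so $p\in K$ and $\|p\|=1$.

If $\mu=0$ or $\|p\|=1$, then $f(p)=g(p)$ and $p$ minimizes $f$. In the remaining case $\mu>0$, $\|p\|<1$ and $K=\{p\}$, so $\nabla g(p)=0$. Every minimizing sequence of $f$ is then minimizing for $g$ and converges weakly to $p$. Since $f(p)>g(p)=\inf_Bf$, the minimum of $f$ is not attained.
\end{proof}

Completeness makes this point Pareto critical even when it is not a minimizer.

\begin{proposition}\label{completeq}
If $F\in\PP_{2,m}$ is complete on $B$, then $p(f_1)$ is a Pareto critical point of $F$ in $B$.
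\end{proposition}
\begin{proof}
Write $p=p(f_1)$ and suppose that $p$ is not critical. Then case (b) of Proposition~\ref{trs} holds for $f_1$. Since $0$ is not in the convex hull of the gradients at $p$, there is $h$ with $\langle\nabla f_i(p),h\rangle>0$ for all $i$. For $i=1$ this says that $\langle p,h\rangle<0$.

Take a minimizing sequence $\{x^k\}\subset B$ of $f_1$ such that $F(x^k)$ converges to some $v\in\mathbb R^m$. Then $x^k\rightharpoonup p$. For every sufficiently small $s>0$,
\[
\limsup_{k\to\infty}\|x^k+sh\|^2\le1+2s\langle p,h\rangle+s^2\|h\|^2<1.
\]
The map $x\mapsto F(x+sh)-F(x)$ is affine and continuous, so for such $s$ we also have
\[
F(x^k+sh)\to v+F(p+sh)-F(p)\succ v.
\]
Thus $F(B)$ contains points $y\succ v$ arbitrarily close to $v$, and hence a decreasing sequence converging to $v$. Completeness gives $a\in B$ with $F(a)\preceq v$. Then $a$ minimizes $f_1$ on $B$, contrary to case (b).
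\end{proof}

We can now prove the classification announced in the introduction.

\begin{theorem}\label{classification}
Let $d,m\ge1$.

{\rm(i)} Let $\Omega=B$, and let $\mathcal C$ consist of all $F\in\PP_{d,m}$ having a Pareto solution. Then $\err(\mathcal C)=0$ if $d=1$ or $(d,m)=(2,1)$, and $\err(\mathcal C)=1$ otherwise.

{\rm(ii)} Let $\Omega=B$, and let $\mathcal C$ consist of all $F\in\PP_{d,m}$ that are complete on $B$. Then $\err(\mathcal C)=0$ if $d\le2$, and $\err(\mathcal C)=1$ otherwise.

{\rm(iii)} Let $\Omega=\HH$, and let $\mathcal C$ consist of all $F\in\PP_{d,m}$ that are complete on $\HH$ and whose components are bounded below. Then $\err(\mathcal C)=0$ if $d\le3$, and $\err(\mathcal C)=\infty$ otherwise.

Whenever the error is $0$, a deterministic Borel method returns an exact Pareto critical point for every $F\in\mathcal C$.
\end{theorem}
\begin{proof}
\emph{Step}~1 (\emph{upper bounds}). In the solvable cases of (i) and (ii), the method $F\mapsto p(f_1)$ returns a critical point by Propositions~\ref{trs} and~\ref{completeq}. In the other cases of (i) and (ii), the critical set is a nonempty subset of $B$, so the method $S=0$ has error at most $1$.

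In (iii), a polynomial of degree at most three that is bounded below has no cubic part, as one sees by restricting it to lines through the origin. For quadratic $F$ the gradients are weakly continuous, and the weights in Definition~\ref{critical} range over a compact set. Hence $\Crit F\cap nB$ is weakly compact for every $n$. The relation $x\in\Crit F$ is Borel, since it says that the infimum of $\|\sum_i\alpha_i\nabla f_i(x)\|$ over rational weights is zero. By completeness, $\Crit F\neq\emptyset$ for $F\in\mathcal C$. Proposition~\ref{dst}(i) now selects a point of $\Crit F\cap nB$ in a Borel way, for the least $n$ that makes this set nonempty.

\emph{Step}~2 (\emph{lower bounds}). Repeating an objective is a Borel operation that preserves critical points, Pareto solutions and completeness. Theorem~\ref{main} therefore extends to all larger $m$ and $d$, which gives the lower bounds in (i) and (ii).

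For (iii), fix a Borel method $S$ and $R>0$. Apply Theorem~\ref{main} with $\epsilon=1/2$ to the method $(F,\omega)\mapsto R^{-1}S(F(\cdot/R),\omega)$. The resulting problem $F(\cdot/R)$ belongs to $\mathcal C$, its only critical point is $Rx^*$, and the error of $S$ on it exceeds $R/2$. Since $R$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
For quadratic objectives on $B$, Proposition~\ref{trs} solves globally every weighted-sum problem that has a solution, with or without a proximal term. Theorems~\ref{main} and~\ref{iterative} therefore apply to Borel algorithms that call this solver. In the family (F2), what such algorithms cannot find is a weight for which a solution exists.
\end{remark}

\begin{remark}
If $f_1$ is weakly lower semicontinuous on $B$, its minimizers form a nonempty weakly compact set, and Proposition~\ref{dst}(i) selects a Pareto critical point in a Borel way, whatever the degree. So the obstruction comes from the lack of weak lower semicontinuity. Smoothness, coercivity, completeness and uniqueness of the critical point, even taken together, do not remove it.
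\end{remark}

\end{document}
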